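\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\B}{\operatorname{B}}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\M}{\operatorname{M}^{\star}}
\newcommand{\pa}{\operatorname{par}}

\title{Transductive Online Learning When Labels Become Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transductive online learner knows all of its instances in advance. Hanneke, Raman, Shaeiri, and Subedi showed that the Level-constrained Littlestone dimension characterizes learnability in this model for arbitrary label spaces. A label from such a space is rich enough to serve as a new instance, and the learner does not know that instance in advance. We ask what the advance knowledge is worth when each round applies the unknown concept $h$ times adaptively and reveals all $h$ outputs, as in chain-of-thought generation. In PAC learning and in ordinary online learning, the known guarantees do not depend on $h$. We show that the transductive model, which lies between them, behaves differently. Over classes of dimension at most $d$, the worst-case minimax expected number of mistakes in $T$ rounds is
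\[
\Theta\bigl(\min\{T,\;K+k\log(1+T/k)\}\bigr),\qquad K=\binom{h+d}{d},\quad k=\binom{h+d-1}{d-1},
\]
with universal constants, and it is $(k/2+o(1))\log_2T$ as $T\to\infty$. Thus the dimension is the degree of a polynomial in $h$. If every step has its own concept, the growth in $h$ is exponential, and we determine the resulting dimension for every way of sharing concepts among steps. For fixed $d$, we also determine the rate for every finite number of labels. The main tool is a substitute for the Sauer--Shelah--Perles lemma, in which an expert describes instances that have not yet been generated by a short stack of pointers to future rounds.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Suppose that you run the laboratory of a clinic whose appointment book is full for the next $T$ days. For each patient, a protocol fixes the first test. The second test depends on the result of the first, and so on for $h$ tests. Every morning you forecast that day's results, and every evening you see them. The book tells you who is coming. It does not tell you which tests will be run, since that depends on the very results you are trying to learn. How much is the book still worth?

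When $h=1$, this is \emph{multiclass transductive online learning}. A class $\C\subseteq\Y^{\X}$ and instances $x_1,\dots,x_T$ are announced, and the learner predicts the labels of an unknown $c\in\C$ one at a time. For general $h$, each announced instance is replaced by a \emph{program} that queries $c$ at $h$ points, choosing every query from the earlier answers. The learner predicts the transcript of answers and then observes it. This is again a multiclass problem, and we denote its class by $\C^{[h]}$. One example is autoregressive generation, where $\X=\Y^*$ and each query is a prompt followed by the tokens produced so far. Another is the orbit $c(x),c(c(x)),\dots$ of an unknown map $c:\X\to\X$. We answer the following question.

\begin{center}
\textit{If $\C$ is transductively online learnable, how many mistakes are needed\\ when its labels are fed back to it as instances?}
\end{center}

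The question is most delicate for the unbounded label spaces of \citet{HRSS}. With $s$ labels, the $T$ programs have at most $Ts^h$ possible queries, and the learner can treat all of them as announced. With infinitely many labels, the second query of a single program can already range over the whole instance space.

\subsection{Transductive Learning and Chain-of-Thought}

The transductive online model is due to \citet{BKM}. \citet{HMS} proved that, for finite label spaces, the minimax number of mistakes $\M(T,\C)$ is bounded, logarithmic, or linear in $T$. \citet{HRSS} extended this trichotomy to all label spaces using two parameters. The rate is bounded exactly when the Level-constrained Branching dimension $\B(\C)$ is finite, and sublinear exactly when the Level-constrained Littlestone dimension $\D(\C)$ is finite. They also showed that
\[
\operatorname{DS}(\C)\le\D(\C)\le\B(\C)\le\Ld(\C),
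\]
where the DS dimension governs PAC learning and the Littlestone dimension $\Ld$ governs ordinary online learning.

At both ends of this chain, long generations cost nothing extra once the transcript is observed. In the PAC model of \citet{Joshi}, the sample complexity is bounded independently of $h$ \citep{HMM,Li}. In the online model, \citet{DMM} proved that the class of transcripts has Littlestone dimension at most $\Ld(\C)$, for every alphabet. One might expect $\D$ to be equally stable. We show that it can grow from $d$ to order $\binom{h+d}{d}$, and no further. Appendix~\ref{app:related} discusses other related work.

\subsection{Main Results and Techniques}

Logarithms are in base $2$. Implied constants are universal unless a subscript says otherwise.

\subsubsection{Arbitrary Label Spaces}

\begin{theorem}[One shared concept]\label{thm:main}
Let $d,h\ge1$, $K=\binom{h+d}{d}$, and $k=\binom{h+d-1}{d-1}$. Taking suprema over all classes with $\D(\C)\le d$, we have
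\[
\sup_{\C}\D(\C^{[h]})=\Theta(K),\qquad
\sup_{\C}\M(T,\C^{[h]})=\Theta\Bigl(\min\Bigl\{T,\;K+k\log\Bigl(1+\frac Tk\Bigr)\Bigr\}\Bigr).
\]
For fixed $d$ and $h$, the second supremum is $(k/2+o(1))\log T$ as $T\to\infty$. A single class attains the lower bounds for all $T$.
\end{theorem}

For fixed $d$, the rate is $\Theta_d(\min\{T,\,h^d+h^{d-1}\log T\})$. The lower bounds already hold for autoregressive generation and for orbits of a map (Remark~\ref{rem:realize}).

The polynomial growth depends on all steps using the same concept. More generally, suppose that there are several unknown concepts $c_i\in\C_i$, called \emph{modules}, and that a fixed schedule specifies which module answers at each step.

\begin{theorem}[Several concepts]\label{thm:modules}
Suppose that module $i$ satisfies $\D(\C_i)\le d_i$ and is called at $h_i$ steps, where $d_i,h_i\ge1$. For every such schedule, the largest possible Level-constrained Littlestone dimension of the class of transcripts is $\Theta(K)$, where
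\[
K=\prod_i\binom{h_i+d_i}{d_i}.
\]
If each module is called once, then $K=\prod_i(d_i+1)$, and the worst-case minimax expected number of mistakes is $\Theta(\min\{T,\,K\log(2+T/K)\})$.
\end{theorem}

For example, a pipeline of $h$ independent concepts from classes of dimension one can have dimension of order $2^h$. Using one such concept $h$ times gives dimension $O(h)$.

The learner of \citet{HRSS} counts the announced subsequences that the version space shatters. In our setting the relevant instances have not been announced, and there may be infinitely many candidates. We therefore name an instance by the round whose program would query it. To decode the name, we run that program for as long as only one answer keeps a given sequence shattered. At the first query with two such answers, the shattered sequence can be extended. A stack of at most $d$ round numbers thus describes a shattered sequence.

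We maintain such a stack \emph{backwards} in time. As the version space grows, a program can only stop earlier. Recording the steps at which the programs stop gives a lexicographic potential with $K$ values, and only $k$ of these values allow a new round number to enter the stack. This yields $2^{O(K)}T^k$ experts, one of which makes fewer than $K$ mistakes.

The lower bound uses concepts that disclose a block of secret coordinates only when the query contains all earlier coordinates. The blocks are arranged so that at most $d$ of them overlap and each can be reached in $h$ queries.

\subsubsection{Finite Label Spaces}

The next result shows how the linear dependence on $h$ for small alphabets turns into the polynomial dependence above.

\begin{theorem}[Dependence on the number of labels]\label{thm:finite}
Fix $d\ge1$. For all $h\ge1$ and $s,T\ge2$, the supremum of $\M(T,\C^{[h]})$ over classes with $\D(\C)\le d$ and at most $s$ labels is
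\[
\Theta_d\bigl(\min\{T,\;\;h^d+h^{d-1}\log T,\;\;h\log s+\log T\}\bigr).
\]
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $y_{<j}=(y_1,\dots,y_{j-1})$, and $y_{\le j}=(y_1,\dots,y_j)$. The sequence $z\circ q$ is $q$ with $z$ placed in front, and $\be_j$ is the $j$-th unit vector of $\mathbb Z^h$. Concept classes are non-empty. For $V\subseteq\Y^{\X}$, let $V_{(x,y)}=\{c\in V:c(x)=y\}$. Singletons in the label space are assumed measurable. Our randomized predictions have finite support.

\subsection{Transductive Online Classification with Programs}

The adversary fixes $c\in\C$ and $x_1,\dots,x_T$, and announces the instances. In round $t$, the learner makes a possibly randomized prediction and then sees $c(x_t)$. The quantity $\M(T,\C)$ is the infimum, over learners, of the worst-case expected number of wrong predictions.

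\begin{definition}[Programs and transcripts]
An \emph{$h$-step program} is a map $\pi:\bigcup_{j=0}^{h-1}\Y^j\to\X$. Its \emph{transcript} under $c$ is $c^{[h]}(\pi)=(y_1,\dots,y_h)$, where $y_j=c(\pi(y_{<j}))$. The class $\C^{[h]}=\{c^{[h]}:c\in\C\}$ has programs as its instances and $\Y^h$ as its label space.
\end{definition}

\begin{remark}[Programs, generators, and orbits]\label{rem:realize}
A lower bound that uses countably many programs, as all of ours do, also holds for autoregressive generation over the same label space. Assign to the programs a prefix-free family of prompts $p_\pi\in\Y^*$. Put $\tilde c(p_\pi\,y_{<j})=c(\pi(y_{<j}))$ for $j\le h$, and give every other string a fixed label. Then $\tilde c$ continues $p_\pi$ by the transcript $c^{[h]}(\pi)$. Every string behaves either like an original instance or like a constant, so $\D$ does not increase. For orbits and pipelines, use the maps $(\pi,y_{<j})\mapsto(\pi,y_{<j},c(\pi(y_{<j})))$ in the same way, with complete transcripts as fixed points.
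\end{remark}

\subsection{Combinatorial Dimensions}

It is convenient to give the tree definitions of \citet{HRSS} in recursive form. The first notion below is the rank of \citet{BKM}.

\begin{definition}[Forcing and shattering]
A non-empty class \emph{forces} $0$ on every sequence. For $m\ge1$, no class forces $m$ on the empty sequence, and $V$ forces $m$ on $z\circ q$ if either
\begin{itemize}
\item[(i)] $V_{(z,y)}$ forces $m$ on $q$ for some label $y$, or
\item[(ii)] $V_{(z,y)}$ forces $m-1$ on $q$ for two distinct labels $y$.
\end{itemize}
The empty class forces nothing. A class \emph{shatters} a sequence of length $p$ if it forces $p$ on it. The \emph{Level-constrained Littlestone dimension} $\D(\C)$ is the supremum of the lengths of the sequences shattered by $\C$. The \emph{Level-constrained Branching dimension} $\B(\C)$ is the supremum of the numbers that $\C$ forces on finite sequences.
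\end{definition}

In particular, if we put
\[
A(V,q,z)=\{y\in\Y: V_{(z,y)}\text{ shatters }q\},
\]
then
\begin{equation}\label{eq:shatter}
V\text{ shatters }z\circ q\quad\Longleftrightarrow\quad|A(V,q,z)|\ge2 .
\end{equation}
When concepts are indexed by sequences $\sigma$, we write $[u]$ for the subclass whose indices begin with $u$. The following standard facts are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] If $V$ forces $m$ on $q$, then so does every superset of $V$, and so does some subset of size at most $2^m$. Moreover, $V$ forces every $m'\le m$ on every sequence that begins with $q$.
\item[(b)] If $V$ shatters $q$, then it shatters every subsequence of $q$.
\item[(c)] If $\C$ forces $m$ on a sequence of length at most $T$, then $\M(T,\C)\ge m/2$.
\item[(d)] The thresholds $\theta\mapsto\mathbf 1\{\sigma\ge\theta\}$, $\sigma\in[0,1)$, force $m$ on a sequence of $2^m-1$ dyadic rationals.
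\item[(e)] Let the concepts be indexed by $\sigma\in\Sigma_1\times\dots\times\Sigma_n$. Suppose that, for every $b\in[n]$, the labels on a sequence $Z_b$ depend only on $\sigma_{\le b}$, and every $[u]$ with $|u|=b-1$ forces $m_b$ on $Z_b$. Then the class forces $\sum_bm_b$ on the concatenation $Z_1\cdots Z_n$.
\end{itemize}
\end{lemma}

To treat all schedules at once, we record how a shattered sequence can be spread over the $h$ steps.

\begin{definition}[Profile]
Let $\bX=(\X_1,\dots,\X_h)$ be subsets of $\X$, not necessarily disjoint. Let $\C^{\bX}$ be the restriction of $\C^{[h]}$ to the programs whose $j$-th query always lies in $\X_j$, for every $j$. A \emph{profile} is a finite set $\PP\subseteq\mathbb Z_{\ge0}^h$ that has at least two elements and is downward closed in the coordinatewise order. The pair $(\C,\bX)$ \emph{obeys} $\PP$ if, whenever $\C$ shatters $(z_1,\dots,z_p)$ and $z_i\in\X_{j_i}$ for all $i$, we have $\be_{j_1}+\dots+\be_{j_p}\in\PP$.
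\end{definition}

\section{Minimax Rates for Arbitrary Label Spaces}\label{sec:main}

Theorems~\ref{thm:main} and~\ref{thm:modules} are special cases of one statement.

\begin{theorem}[Mistake bound]\label{thm:profile}
Let $\PP$ be a profile. Let $K=|\PP|$, let $k$ be the number of its elements that are not coordinatewise maximal, and let $k_0=|\{a\in\PP:a_h\ge1\}|$.
\begin{itemize}
\item[(i)] If $(\C,\bX)$ obeys $\PP$, then $\D(\C^{\bX})=O(K)$ and
\[
\M(T,\C^{\bX})=O\bigl(K+k\log(1+T/k)\bigr).
\]
For $T\ge2^{16}$, we also have $\M(T,\C^{\bX})\le\frac k2\log T+O(K\log\log T)$.
\item[(ii)] There is a pair $(\C,\bX)$ obeying $\PP$ such that $\D(\C^{\bX})\ge K-1$ and, for every $T$, the class $\C^{\bX}$ forces
\[
\max\bigl\{\min\{T,K-1\},\;k_0\lfloor\log(1+T/k_0)\rfloor\bigr\}
\]
on some sequence of $T$ programs. The second term is read as zero if $k_0=0$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
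Take $\PP=\{a:\sum_ja_j\le d\}$. It has $\binom{h+d}{d}$ elements. The non-maximal ones are those with $\sum_ja_j\le d-1$, and adding $\be_h$ maps them bijectively to those with $a_h\ge1$. Hence $k=k_0=\binom{h+d-1}{d-1}$.

If $\D(\C)\le d$, then $(\C,(\X,\dots,\X))$ obeys $\PP$. Part (i) and the trivial bound $T$ give the upper bounds. The class in part (ii), taken on the instance space $\bigcup_j\X_j$, has dimension at most $d$. If $T<K$, its class of transcripts forces $T$. If $T\ge K$, then $T\ge k$, so the floor loses at most a factor of two. Lemma~\ref{lem:basic}(c) now gives the lower bounds, including the leading constant $k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modules}]
Let $J_i\subseteq[h]$ be the set of steps that call module $i$, and take
\[
\PP=\Bigl\{a:\sum_{j\in J_i}a_j\le d_i\text{ for every }i\Bigr\}.
\]
This profile has the stated size $K$. Regard a tuple $(c_i)_i$ as one concept on the disjoint union of the modules' instance spaces, and let $\X_j$ be the space of the module called at step $j$. By Lemma~\ref{lem:basic}(b), a shattered sequence has at most $d_i$ instances from module $i$. So the pair obeys $\PP$, and part (i) applies.

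Conversely, take the pair in part (ii), and let $\C_i$ be the restriction of $\C$ to a separate copy of $\bigcup_{j\in J_i}\X_j$. Then $\D(\C_i)\le d_i$, and choosing the modules independently can only enlarge the class of transcripts. Finally, suppose that every module is called once, and number the modules in the order of their calls. Then $K\ge k\ge k_0=Kd_h/(d_h+1)\ge K/2$, so the two mistake bounds match.
\end{proof}

The rest of this section proves Theorem~\ref{thm:profile}.

\subsection{Proof of the Upper Bound}

The transcripts on $T$ programs may take infinitely many values. The following lemma takes the place of a bound on their number.

\begin{lemma}[Covering by experts]\label{lem:cover}
Let $(\C,\bX)$ obey $\PP$, and let $\pi_1,\dots,\pi_T$ be instances of $\C^{\bX}$. There is a family of at most $64^K\sum_{i\le k}\binom Ti$ deterministic online predictors such that, for every $c\in\C$, one of them makes at most $K-1$ mistakes on $c^{[h]}(\pi_1),\dots,c^{[h]}(\pi_T)$.
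\end{lemma}

We combine the experts using a multiclass form of the aggregation rule of \citet{Vovk} and \citet{CFHHSW}. Appendix~\ref{app:proofs} contains a proof.

\begin{lemma}\label{lem:aggregate}
Let $0<\beta\le1/16$. Given $N$ deterministic experts over any label space, there is a randomized learner whose expected number of mistakes is at most
\[
\frac{\log N+m\log(1/\beta)}{2\log\frac{2}{1+\beta}}
\]
on every sequence on which some expert makes at most $m$ mistakes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:profile}(i)]
Note that $1\le k<K$. Taking $\beta=1/16$ and using $\sum_{i\le k}\binom Ti\le(e(1+T/k))^k$ gives the first mistake bound. For the second, take $\beta=1/\log T$ and use $\sum_{i\le k}\binom Ti\le(T+1)^k$. The denominator in Lemma~\ref{lem:aggregate} is then $2-O(1/\log T)$, and the numerator is at most $k\log T+O(K\log\log T)$.

If $\C^{\bX}$ shatters $n$ programs, then Lemma~\ref{lem:basic}(c) gives
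\[
n/2\le\M(n,\C^{\bX})=O\bigl(K+K\log(1+n/K)\bigr),
\]
since $k\log(1+n/k)$ increases with $k$. It follows that $n=O(K)$.
\end{proof}

It remains to prove Lemma~\ref{lem:cover}. We first explain how a round number describes an instance.

\begin{definition}[Simulation]
To \emph{simulate} a program $\pi$ over $(V,q)$, consider the steps $j=1,\dots,h$ in turn, and let $z=\pi(y_{<j})$ be the current query.
\begin{itemize}
\item If $A(V,q,z)=\{y\}$, set $y_j=y$ and continue.
\item If $|A(V,q,z)|\ge2$, the simulation \emph{stops at step $j$ with outcome $z$}.
\item If $A(V,q,z)=\emptyset$, the simulation \emph{fails}.
\end{itemize}
If all $h$ queries are answered, the simulation \emph{stops at step $h+1$ with outcome $(y_1,\dots,y_h)$}. The pair $(V,q)$ stays fixed throughout.
\end{definition}

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $V'\subseteq V$, and let $q$ be a subsequence of $q'$. If the simulation of $\pi$ over $(V',q')$ stops at step $j$, then its simulation over $(V,q)$ stops at some step $f\le j$. If $f=j$, the outcomes are equal.
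\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a,b), we have $A(V',q',z)\subseteq A(V,q,z)$ for every $z$. At each step before $j$, the smaller set is a singleton. The second simulation therefore either stops there or uses the same answer. If it reaches step $j\le h$, it meets the same query and finds at least two answers. If it reaches step $j=h+1$, it has produced the same transcript.
\end{proof}

\begin{definition}[Stacks]
A \emph{stack} is a sequence $w=(r_1,\dots,r_p)$ of elements of $[T]$, possibly empty, with top entry $r_p$. It is \emph{valid} for a non-empty $V\subseteq\C$ if there are steps $j_1\le\dots\le j_p\le h$ and instances $z_1,\dots,z_p$ with the following property. Writing $q_0$ for the empty sequence and $q_i=z_i\circ q_{i-1}$, the simulation of $\pi_{r_i}$ over $(V,q_{i-1})$ stops at step $j_i$ with outcome $z_i$, for every $i\in[p]$.

The \emph{type} of $(V,w)$ is $\be_{j_1}+\dots+\be_{j_p}$. We say that $(V,w)$ \emph{predicts} $\tau$ on $\pi$ if the simulation of $\pi$ over $(V,q_p)$ stops at step $h+1$ with outcome $\tau$.
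\end{definition}

The steps and instances are determined by $V$ and $w$. By \eqref{eq:shatter}, $V$ shatters $q_p$. Since $z_i\in\X_{j_i}$, the type belongs to $\PP$. We order types lexicographically, with the first coordinate most significant.

Fix a target $c$, let $\tau_t=c^{[h]}(\pi_t)$, and let $V_t$ consist of the concepts consistent with $\tau_1,\dots,\tau_{t-1}$. The next lemma is the main step of the argument.

\begin{lemma}[One round backwards]\label{lem:back}
Let $w=(r_1,\dots,r_p)$ be valid for $V_{t+1}$ with type $a$, and put $r_{p+1}=t$. At least one of the following holds.
\begin{itemize}
\item[(a)] The stack $w$ is valid for $V_t$ with type $a$, and $(V_t,w)$ predicts $\tau_t$ on $\pi_t$.
\item[(b)] For some $1\le\ell\le i\le p+1$, the stack $(r_1,\dots,r_{\ell-1},r_i)$ is valid for $V_t$ and its type is lexicographically greater than $a$. Moreover, if $i=p+1$, then $a$ is not coordinatewise maximal in $\PP$.
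\end{itemize}
\end{lemma}

\begin{proof}
Let $j_i$, $z_i$, and $q_i$ be the data of $(V_{t+1},w)$, and put $j_{p+1}=h+1$. The class $V_{t+1}$ shatters $q_p$, and all its members agree on every query made in round $t$. So the simulation of $\pi_t$ over $(V_{t+1},q_p)$ stops at step $h+1$ with outcome $\tau_t$. By Lemma~\ref{lem:mono}, for every $i\in[p+1]$, the simulation of $\pi_{r_i}$ over $(V_t,q_{i-1})$ stops no later than step $j_i$. If each stops exactly at $j_i$, all outcomes are unchanged and (a) holds.

Otherwise, let $i$ be the first index for which the simulation stops earlier. The stack $(r_1,\dots,r_{i-1})$ is then valid for $V_t$, with unchanged steps and instances. For $\ell\le i$, let $f(\ell)$ be the step at which the simulation of $\pi_{r_i}$ over $(V_t,q_{\ell-1})$ stops. Lemma~\ref{lem:mono} shows that these steps exist and that
\[
f(1)\le f(2)\le\dots\le f(i)<j_i\le h+1 .
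\]
Let $\ell\le i$ be the first index with $f(\ell)<j_\ell$. If $\ell>1$, then $f(\ell)\ge f(\ell-1)\ge j_{\ell-1}$. Hence $(r_1,\dots,r_{\ell-1},r_i)$ is valid for $V_t$, with steps $j_1,\dots,j_{\ell-1},f(\ell)$.

The discarded steps $j_\ell,\dots,j_p$ all exceed $f(\ell)$. So the new type agrees with $a$ before coordinate $f(\ell)$ and is larger by one in that coordinate. Finally, suppose that $i=p+1$. The simulation of $\pi_t$ over $(V_t,q_p)$ stops with some outcome $z\in\X_{f(i)}$. By \eqref{eq:shatter}, $V_t$ shatters $z\circ q_p$, and therefore $a+\be_{f(i)}\in\PP$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Start with the empty stack $w_{T+1}$, which is valid for $V_{T+1}$. For $t=T,\dots,1$, apply Lemma~\ref{lem:back} to $w_{t+1}$. If (a) holds, set $w_t=w_{t+1}$. Otherwise, take $w_t$ from (b) and call round $t$ \emph{critical}.

The type increases at each critical round and is unchanged at the others. Thus the number $\nu$ of critical rounds is at most $K-1$. Let $R$ be the set of critical rounds in which $i=p+1$. These rounds start from distinct non-maximal types, so $|R|\le k$. Define the \emph{itinerary} of $c$ to be $(w^0,\dots,w^\nu)$, where $w^0$ is empty and $w^n$ is the stack produced at the $n$-th critical round, counted backwards. The itinerary does not record when the changes occur.

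We first count itineraries. Each can be generated from $R$ by four operations:
\begin{itemize}
\item[(1)] push the largest unused element of $R$;
\item[(2)] delete the top entry;
\item[(3)] delete the entry just below the top;
\item[(4)] output the current stack.
\end{itemize}
Indeed, a critical round brings $r_i$ to the top, by (1) if $i=p+1$ and by $p-i$ uses of (2) otherwise. It then uses (3) exactly $i-\ell$ times, followed by (4). In total there are at most $k$ pushes, hence at most $k$ deletions, and at most $K-1$ outputs. The word of operations has length less than $3K$, which leaves fewer than $4^{3K}$ possibilities. So there are at most $64^K\sum_{i\le k}\binom Ti$ itineraries as $c$ ranges over $\C$.

We now associate an expert with each itinerary. In round $t$, the expert computes $V_t$ from the observed transcripts. If it has made $m_t$ mistakes so far, it selects the stack $w=w^{\max\{\nu-m_t,0\}}$. It outputs the prediction of $(V_t,w)$ on $\pi_t$ when the stack is valid and this prediction exists, and a fixed transcript otherwise.

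Consider the expert for the itinerary of the target. Let $n_t$ be the number of critical rounds among $t,\dots,T$, so that $w_t=w^{n_t}$. We claim that $\nu-m_t\ge n_t$ for all $t\in[T+1]$. This holds for $t=1$. Assume it for $t$. If $\nu-m_t>n_{t+1}$, it holds for $t+1$ even after a mistake. Otherwise, $\nu-m_t=n_t=n_{t+1}$. Then round $t$ is not critical and the expert uses $w_t$, so it predicts correctly by (a). This proves the claim. At $t=T+1$, it says that the expert has made at most $\nu\le K-1$ mistakes.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:lower}

Let $n=K-1$, and list the non-zero elements of $\PP$ in decreasing lexicographic order as $a^1,\dots,a^n$. For $b\in[n]$, let $\lambda(b)$ be the position of the last non-zero coordinate of $a^b$. Let $\pa(b)$ be the largest $b'<b$ with $\lambda(b')<\lambda(b)$, or $0$ if there is none. Define the interval
\[
I_b=\{\pa(b)+1,\dots,b\}.
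\]
For example, the profile of Theorem~\ref{thm:main} with $h=d=2$ gives $\lambda=(1,2,1,2,2)$ and the intervals $\{1\},\{2\},\{1,2,3\},\{4\},\{4,5\}$. For the profiles of that theorem, the arrangement follows the same recursion as the binomial checkpointing scheme of \citet{Griewank}.

\begin{lemma}\label{lem:overlap}
For every $g\in[n]$ and $j\in[h]$, at most $a^g_j$ indices $b$ satisfy $g\in I_b$ and $\lambda(b)=j$.
\end{lemma}

\begin{proof}
For such an index, $g\le b$ and $\lambda(b')\ge j$ whenever $g\le b'\le b$. Suppose that $a^g$ and $a^b$ first differ in a coordinate $i<j$. Then $a^g_i>a^b_i$. The vector $(a^g_1,\dots,a^g_i,0,\dots,0)$ is a non-zero element of $\PP$ that is lexicographically at most $a^g$ and greater than $a^b$. It therefore equals $a^{b'}$ for some $g\le b'<b$, and $\lambda(b')=i<j$, a contradiction. Hence $a^b=(a^g_1,\dots,a^g_{j-1},v,0,\dots,0)$ with $1\le v\le a^g_j$.
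\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}(ii)]
\emph{The class.} The concepts are indexed by $\sigma\in[0,1)^n$. There is a dummy instance $*$, which every concept labels $\bot$. The other instances are triples $(b,u,\theta)$ with $b\in[n]$, $u\in[0,1)^{\pa(b)}$, and $\theta\in[0,1)$. Set
\[
c_\sigma(b,u,\theta)=
\begin{cases}
\bot,&\text{if }u\ne\sigma_{\le\pa(b)},\\
\sigma_{\le b},&\text{if }u=\sigma_{\le\pa(b)}\text{ and }\lambda(b)<h,\\
\mathbf 1\{\sigma_b\ge\theta\},&\text{if }u=\sigma_{\le\pa(b)}\text{ and }\lambda(b)=h.
\end{cases}
\]
The label of $(b,u,\theta)$ depends only on $\sigma_{\le b}$, and it equals $\bot$ exactly outside $[u]$. Let $\X_j$ consist of $*$ and the triples with $\lambda(b)=j$.

\emph{The pair obeys $\PP$.} The dummy belongs to no shattered sequence. Suppose that $\C$ shatters $(z,z')$, where $z=(b,u,\theta)$ and $z'=(b',u',\theta')$. Then $z'$ splits, that is, takes at least two labels on, at least two of the cells $\C_{(z,y)}$. This rules out each of the following cases.
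\begin{itemize}
\item[(1)] If $b\le\pa(b')$, then $[u']$ lies in a single cell, and $z'$ has label $\bot$ on all other cells.
\item[(2)] If $b'\le\pa(b)$, then the label of $z'$ is constant on $[u]$, so only the cell $\C_{(z,\bot)}$ can be split.
\item[(3)] If $b=b'$ and $u\ne u'$, then $z'$ has label $\bot$ on $[u]$, with the same conclusion.
\item[(4)] If $b=b'$ and $u=u'$, then $\C_{(z,\bot)}$ is not split. When $\lambda(b)<h$, no other cell is split either. When $\lambda(b)=h$, the threshold $\theta'$ splits at most one side of $\theta$.
\end{itemize}
Thus $b\ne b'$ and $I_b\cap I_{b'}\ne\emptyset$. By Lemma~\ref{lem:basic}(b), the instances of any non-empty shattered sequence have distinct indices $b$ and pairwise intersecting intervals. Such intervals have a common point $g$. By Lemma~\ref{lem:overlap}, the sequence has at most $a^g_j$ instances from $\X_j$ for each $j$. Since $\PP$ is downward closed, the pair obeys $\PP$.

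\emph{The programs.} Given $b\in[n]$, follow parents to obtain $0=b_0<b_1<\dots<b_r=b$ with $b_{i-1}=\pa(b_i)$. Then $\lambda(b_1)<\dots<\lambda(b_r)$. At step $\lambda(b_i)$, the program $\pi_{b,\theta}$ queries $(b_i,u,\theta)$, where $u$ is empty if $i=1$ and is the answer received at step $\lambda(b_{i-1})$ otherwise. At all other steps, and whenever that answer has the wrong form, it queries $*$.

Under $c_\sigma$, the answer at step $\lambda(b_i)$ is $\sigma_{\le b_i}$ for $i<r$. The answer at step $\lambda(b)$ is $\sigma_{\le b}$ if $\lambda(b)<h$, and $\mathbf 1\{\sigma_b\ge\theta\}$ if $\lambda(b)=h$. So the transcript depends only on $\sigma_{\le b}$.

Fix $\sigma_{<b}$. The transcript of $\pi_{b,1/2}$ still takes at least two values. By Lemma~\ref{lem:basic}(e), $\C^{\bX}$ shatters $(\pi_{1,1/2},\dots,\pi_{n,1/2})$. This gives $\D(\C^{\bX})\ge K-1$ and the first term of the maximum.

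For each of the $k_0$ indices with $\lambda(b)=h$, Lemma~\ref{lem:basic}(d) provides $2^m-1$ programs $\pi_{b,\theta}$ on which every subclass with $\sigma_{<b}$ fixed forces $m$. Apply Lemma~\ref{lem:basic}(e), with empty sequences for the other indices. The class forces $k_0m$ on $k_0(2^m-1)$ programs. Taking $m=\lfloor\log(1+T/k_0)\rfloor$ and padding the sequence to length $T$ gives the second term.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:main}, the lower bound on mistakes persists if the transcript is revealed but only its last answer is scored. Replace the trailing dummy queries by repetitions of the last real query. Whenever the adversary chooses between two transcripts, they then differ in the last answer.
\end{remark}

\section{Minimax Rates for Finite Label Spaces}\label{sec:finite}

To limit the number of labels, we place several small copies of a hard class in series. This costs only one extra dimension.

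\begin{lemma}\label{lem:series}
Suppose that $|\C_0|\le s-1$ and that $\C_0^{[h_0]}$ forces $m$ on $T_0$ programs. For all $g\ge1$ and $h\ge h_0+g-1$, there is a class $\C$ with at most $s$ labels and $\D(\C)\le\D(\C_0)+1$ such that $\C^{[h]}$ forces $gm$ on $gT_0$ programs.
\end{lemma}

\begin{proof}
Add to the domain of $\C_0$ an instance $\mathrm{id}$ with $c(\mathrm{id})=c$. Index the concepts of $\C$ by $(c_1,\dots,c_g)\in\C_0^g$. Its instances are pairs $(u,x)$, where $u\in\C_0^{i-1}$ for some $i\in[g]$ and $x$ is an original instance or $\mathrm{id}$. The label is $c_i(x)$ if $u=(c_1,\dots,c_{i-1})$, and $\bot$ otherwise. Each instance takes at most $s$ labels, so after renaming labels separately at each instance, $s$ labels suffice.

Suppose that $\C$ shatters $((u,x),(u',x'))$. If $|u|<|u'|$, then $[u']$ lies in one cell of $(u,x)$, and no other cell is split. If $|u'|\le|u|$ and $u'\ne u$, then the label of $(u',x')$ is constant on $[u]$, and only the cell of $\bot$ can be split. Hence $u=u'$, and every shattered sequence has the form $(u,x_1),\dots,(u,x_p)$. The label $\bot$, or any label of $(u,\mathrm{id})$, determines all later labels in this sequence. So neither is used before the last position of the shattering. It follows that $x_1,\dots,x_{p-1}$ are original instances shattered by $\C_0$, and $p\le\D(\C_0)+1$.

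For each $i\in[g]$, form a block of $T_0$ programs. Each first reads $c_1,\dots,c_{i-1}$ through $i-1$ queries of the form $(u,\mathrm{id})$. It then runs the corresponding given program on $c_i$, and fills any remaining steps by repeating its last query. Lemma~\ref{lem:basic}(e) applies to these $g$ blocks.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:finite}]
For fixed $d$, the parameters of Theorem~\ref{thm:main} satisfy $K=\Theta_d(h^d)$, $k=\Theta_d(h^{d-1})$, and $k\log k=O_d(K)$. Hence
\begin{equation}\label{eq:fixed}
K+k\log(1+T/k)=\Theta_d(h^d+h^{d-1}\log T),
\end{equation}
which accounts for the first two terms of the minimum.

The third term comes from the usual Halving argument. The announced programs have at most $Ts^h$ possible queries. A Natarajan-shattered set is shattered in our sense in any order, so the Natarajan dimension of $\C$ is at most $d$. Natarajan's lemma states that a class of Natarajan dimension at most $d$ with $s$ labels has at most $n^ds^{2d}$ restrictions to $n$ points (\citealp{Natarajan}; \citealp[Lemma~29.4]{SB}). Predict the most common transcript among the consistent restrictions to the possible queries. Every mistake removes at least half of them, so there are at most $d\log(Ts^{h+2})$ mistakes.
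\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:finite}]
Thresholds have two labels and dimension one. They force $\lfloor\log(T+1)\rfloor$ on $T$ programs that each repeat a single query. They also shatter the sequence of $h$ programs in which the $t$-th reads the first $t$ binary digits of $\sigma$ by binary search and then repeats its last query. This gives the lower bound $\Omega(\min\{T,h+\log T\})$, which suffices if $d=1$, $h=1$, or $s=2$.

Now let $d,h\ge2$ and $s\ge3$. Put $g=\min\{\lfloor h/2\rfloor,T\}$, $h_0=\lceil h/2\rceil$, and $T_0=\lfloor T/g\rfloor$. By Theorem~\ref{thm:profile}(ii) and \eqref{eq:fixed}, there is a class of dimension at most $d-1$ whose $h_0$-step transcripts force some $m_0\ge1$ on $T_0$ programs, where
\[
m_0=\Omega_d\bigl(\min\{T_0,\;h^{d-1}+h^{d-2}\log T\}\bigr).
\]
Here we replaced $\log T_0$ by $\log T$ using $\log T\le\log T_0+\log h$. By Lemma~\ref{lem:basic}(a), at most $s-1$ of its concepts suffice to force $m=\min\{m_0,\lfloor\log(s-1)\rfloor\}\ge1$. Lemma~\ref{lem:series} gives a class of dimension at most $d$ with at most $s$ labels whose $h$-step transcripts force $gm$ on at most $T$ programs.

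If $g=T$, then $gm\ge T$. Otherwise $g\ge h/3$ and $gT_0\ge T/2$. In both cases,
\[
gm=\Omega_d\bigl(\min\{T,\;h^d+h^{d-1}\log T,\;h\log s\}\bigr).
\]
Taking the better of this class and thresholds, and applying Lemma~\ref{lem:basic}(c), completes the proof.
\end{proof}

\section{Comparisons to Other Combinatorial Dimensions}\label{sec:compare}

The preceding bounds concern the worst class of a given dimension. We now record what holds for every individual class.

\begin{proposition}\label{prop:L}
For every $\C$ and $h\ge1$, we have $\min\{h,\Ld(\C)\}\le\D(\C^{[h]})\le\Ld(\C)$.
\end{proposition}

\begin{proof}
Take a shattered Littlestone tree of depth $n=\min\{h,\Ld(\C)\}$. Let the $t$-th program follow the answers down this tree for $t$ levels and then repeat its last query. These $n$ programs are shattered.

The upper bound was proved for autoregressive generation by \citet{DMM}, and it extends to programs. The Standard Optimal Algorithm makes at most $\Ld(\C)$ mistakes on any realizable sequence \citep{Littlestone,DSBS}. Run each program on its current hypothesis. If the transcript is wrong, the first wrong answer belongs to a query that was really made, and we update the algorithm with that example. This deterministic learner errs at most $\Ld(\C)$ times. On a shattered sequence, any deterministic learner can be made to err in every round.
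\end{proof}

Programs that repeat one query embed $\C$ in $\C^{[h]}$. Together with Theorem~\ref{thm:main}, we obtain three cases for the growth of $\D(\C^{[h]})$ in $h$. It is bounded if $\Ld(\C)<\infty$. It lies between $h$ and $O_d(h^d)$ if $\D(\C)=d<\infty$ and $\Ld(\C)=\infty$. It is infinite if $\D(\C)=\infty$.

\begin{proposition}\label{prop:B}
If $\B(\C)<\infty$, then $\M(T,\C^{[h]})\le(\B(\C)+1)^h-1$ for every $T$. Consequently, for every class $\C$, the classes $\C$ and $\C^{[h]}$ fall in the same case of the trichotomy of rates in $T$.
\end{proposition}

\begin{proof}
\citet[Section~3.1]{HRSS} give a deterministic learner with at most $\B(\C)$ mistakes on any announced sequence. Suppose inductively that a deterministic learner predicts the first $h-1$ answers with at most $m$ mistakes. At the start, and after each of its mistakes, compute the predictions it would make if it never erred again. They determine tentative $h$-th queries for all remaining rounds. Start a fresh copy of the $\B(\C)$-mistake learner on those queries. The tentative queries are the true ones in all rounds before the next mistake on the first $h-1$ answers. The total number of mistakes is therefore at most $m+(m+1)\B(\C)$, which proves the bound. The last assertion follows from this bound, Theorem~\ref{thm:main}, and the embedding of $\C$ in $\C^{[h]}$.
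\end{proof}

The same restart argument, applied to the logarithmic mistake bound of \citet{HRSS}, gives $(O(d\log T))^h$ mistakes when $\D(\C)=d$. This already shows that $\D(\C^{[h]})$ is finite, but only with the bound $(2dh)^{O(h)}$. The argument never uses the fact that the steps share a concept, so by Theorem~\ref{thm:modules} it cannot avoid exponential growth.

\section{Discussion}

We determined the worst-case cost of feeding labels back as instances in transductive online learning. The cost is polynomial in the number of steps when they share one concept, with degree equal to the Level-constrained Littlestone dimension, and exponential when each step has its own concept. The dimension bounds also carry over to the agnostic setting. \citet{HRSS} show that a class of dimension $D$ has minimax regret $\sqrt{DT}$ up to a logarithmic factor when $T\ge D$. The worst-case regret in Theorems~\ref{thm:main} and~\ref{thm:modules} is therefore $\widetilde\Theta(\sqrt{KT})$ once $T$ is a sufficiently large multiple of $K$.

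We leave two questions open. First, for fixed $\B(\C)$, is $\B(\C^{[h]})$ polynomial in $h$? Proposition~\ref{prop:B} gives only an exponential bound. Second, the constants in Theorem~\ref{thm:finite} depend on $d$. What is the rate when $d$, $h$, and the number of labels grow together?

\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Transductive Online Learning.}
The recursion \eqref{eq:shatter} underlies the halving argument of \citet{HRSS} and is the starting point of our upper bound. Their classes built from the branches of a tree are the closest relatives of our lower-bound class. \citet{CHMS} determined how much the transductive model can improve on the Littlestone dimension for binary labels, and \citet{HW} studied universal rates. \citet{HS} considered a learner that knows a finite set of instances but not their order. Their model accommodates our programs when the set of possible queries is finite, with a bound that depends on its size. Theorem~\ref{thm:main} requires no such set.

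\medskip
\noindent\textbf{Chain-of-Thought Learning.}
\citet{Joshi} introduced the autoregressive PAC model and proved bounds logarithmic in the generation length under transcript supervision. \citet{HMM} removed this dependence for finite alphabets, and they mention infinite alphabets as a direction for future work. Optimal sample complexity is studied by \citet{Li} and \citet{ALM}. The online bound of \citet{DMM} rests on the fact that at most one transcript can preserve the Littlestone dimension of the version space. Our simulation uses a similar uniqueness test, relative to a sequence that must itself be reconstructed. To our knowledge, the case of prompts announced in advance has not been studied.

\medskip
\noindent\textbf{Closure Properties and Experts.}
Closure bounds for the Littlestone dimension, such as those of \citet{ABMS}, concern aggregating several concepts evaluated at the same instance. In our setting, one evaluation selects the instance for the next. Covering a class by finitely many history-dependent experts goes back to \citet{BPS}, whose experts are indexed by their update times. Our experts record only the at most $k$ rounds that enter the stack, and they advance through the other changes when they make mistakes. This is why the coefficient of $\log T$ involves $k$ rather than $K$.

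\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:aggregate}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Each assertion follows by induction on the length of $q$. For the size bound, one concept suffices when $m=0$. Alternative (i) of the definition keeps one witnessing subclass, and alternative (ii) takes the union of two subclasses of size at most $2^{m-1}$.

(b) Suppose that $V$ shatters $z\circ q$. By induction, two subclasses $V_{(z,y)}$ shatter any given subsequence $q'$ of $q$. Hence $V$ shatters both $q'$ and $z\circ q'$.

(c) Generate labels by following the recursion, tossing a fair coin whenever alternative (ii) is used. After $m$ tosses, continue with any consistent concept. This defines a finitely supported distribution on realizable sequences that does not depend on the learner. Each toss causes a mistake with probability at least $1/2$.

(d) List the points $1/2;\ 1/4,3/4;\ 1/8,3/8,5/8,7/8;\ \dots$ in $m$ groups. Before group $i$, the adversary has confined $\sigma$ to a half-open dyadic interval of length $2^{1-i}$. One point of the group is the midpoint of this interval, and either half can be chosen there. The labels of the other points of the group are already determined.

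(e) We show by downward induction on $b$ that every $[u]$ with $|u|=b-1$ forces $m_b+\dots+m_n$ on $Z_b\cdots Z_n$. Follow the recursion by which $[u]$ forces $m_b$ on $Z_b$, extending each branch to the end of $Z_b$ with consistent labels. Each resulting subclass is non-empty and is defined by conditions on $\sigma_{\le b}$. It therefore contains some $[u']$ with $|u'|=b$, and the induction hypothesis and (a) apply.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aggregate}]
Give weight $\beta^i$ to an expert that has made $i$ mistakes. In round $t$, let $W_t$ be the total weight and let $\omega_y$ be the fraction of it that predicts $y$. If the true label is $y$, then $W_{t+1}/W_t=\beta+(1-\beta)\omega_y$. Define
\[
\gamma=\frac{1}{2\log\frac2{1+\beta}}\ge\frac12,\qquad
\varphi(\omega)=1+\gamma\log\bigl(\beta+(1-\beta)\omega\bigr).
\]
The learner predicts each $y$ with probability at least $\max\{\varphi(\omega_y),0\}$.

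To see that this is possible, note that $\varphi$ is increasing and concave, with $\varphi(1)=1$ and $\varphi(1/2)=1/2$. Since $\beta\le1/16$,
\[
\varphi(\tfrac13)\le1+\tfrac12\log\tfrac38<\tfrac13,\qquad
\varphi(\tfrac14)\le1+\tfrac12\log\tfrac{19}{64}<\tfrac14,\qquad
\varphi(\tfrac15)\le1+\tfrac12\log\tfrac14=0 .
\]
So the number $r$ of labels with $\varphi(\omega_y)>0$ is at most four. If $r\ge1$, concavity and monotonicity bound the sum of their values by $r\varphi(1/r)\le1$.

If the true label is $y$, the probability of a mistake is at most $1-\varphi(\omega_y)=\gamma\log(W_t/W_{t+1})$. Summing over $t$ and using $W_1=N$ and $W_{T+1}\ge\beta^m$ proves the lemma.
\end{proof}

\end{document}
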